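# What Scatterplots Determine: An All-or-Nothing Theorem for Sobol' Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Many given-data sensitivity measures are read from the scatterplots of the inputs against the output and then used in place of the total-order Sobol' index. We determine when the scatterplots contain that index. For a smooth monotone model with $k\ge3$ independent inputs there are exactly two possibilities, separated by explicit differential equations. If the equations hold, the $k$ scatterplots determine the whole model, among all measurable models and with a stability estimate. If they fail at one point, as they do generically, there are smooth monotone models arbitrarily close to the given one with exactly the same scatterplots. The Sobol' indices of these models fill a set of dimension $2^k-k-2$, the largest compatible with fixed first-order indices. A quantitative all-or-nothing inequality holds for every bounded model and for projections of higher order. We also characterise the total effects that can be read from the scatterplots of every monotone model. One of them, the total Cramér–von Mises index, equals twelve times the $L_1$ discrepancy of the rank plot.

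## 1. Introduction

Global sensitivity analysis attributes the uncertainty in a model output to the uncertain inputs. The total-order index $T_i$ collects all the variance in which input $i$ takes part, and it is the usual criterion for fixing an input (Homma and Saltelli, 1996). Its standard estimators need a special design or an emulator.

When only a fixed sample is available, a popular alternative is to summarise the scatterplot of each input against the output. Examples are the $\delta$ measure of Borgonovo (2007), the PAWN index (Pianosi and Wagener, 2015), the interaction index of Baroni and Francke (2020) and the divergences compared by Butucea et al. (2026). Puy et al. (2024) found numerically that the discrepancy of a scatterplot ranks the inputs much as $T_i$ does.

Lo Piano et al. (2026) identified the limit of one such statistic, the adjusted ersatz. They proved that $f$-sensitivity indices and $T_i$ give the same ranking, up to ties, in Gaussian single-index models. They also showed, with $Y=(X_1+X_2)\bmod 1$, that an influential input can be independent of the output, and suggested trivariate projections as a remedy.

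These results concern particular statistics and particular models. They leave open the question behind the programme: for which models is $T_i$ contained in the scatterplots at all, if all $k$ of them are known exactly and may be combined in any way?

This paper answers that question and makes four contributions.

i) We prove that the scatterplots of a smooth monotone model determine either the whole model or no Sobol' index beyond the first order, and we give a criterion that decides which (§2.3).

ii) For any model that violates the criterion at one point, we construct smooth deformations that preserve every scatterplot exactly and move the higher-order closed indices independently (§2.3).

iii) For arbitrary bounded models and projections of higher order, we show that the uncertainty left about $T_i$ and the uncertainty left about the model bound each other (§2.4).

iv) We find all the total effects that can be read from the scatterplots of monotone models (§2.5).

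The closest earlier work is in tomography, where a set is to be recovered from its marginals. Lorentz (1949) solved the planar case. In higher dimension, sets of the form $\{\sum_jh_j(x_j)>0\}$ are determined by their marginals (Chow, 1961; Fishburn et al., 1990), and we borrow that argument. Further results are due to Kemperman (1991), Gutmann et al. (1991) and Kellerer (1993). He et al. (2021) and Yang and Yang (2025) apply them in economics and note a gap between the necessary and the sufficient conditions in dimension three and above.

A model is a nested continuum of sets, and we need more than non-uniqueness of one of them. The competing sets must remain nested, smooth and monotone, and their effect on the variance decomposition must be controlled. To our knowledge no result of this kind was available.

Section 2 states the theory, Section 3 applies it to test functions, ranking and screening, and Section 4 discusses it. The proofs are in Supplementary Material A.

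## 2. Methods

### 2.1 Notation and twins

The inputs are independent and expressed on the probability scale, so that $X$ is uniform on $[0,1]^k$. A *model* is a measurable function $f:[0,1]^k\to[0,1]$, and $Y=f(X)$. Other bounded outputs are understood to be rescaled. Norms and inner products are those of $L^2([0,1]^k)$ unless indicated.

For $u\subset\{1,\dots,k\}$ put $P_uf=\mathbb E[f(X)\mid X_u]$, and write $-i$ for the complement of $\{i\}$. The closed and total-order indices of a non-constant model are
$$
S_u^{\rm cl}=\frac{\|P_uf\|^2-(\mathbb EY)^2}{\operatorname{Var}Y},\qquad T_i=1-S^{\rm cl}_{-i}=\frac{V_i(f)}{\operatorname{Var}Y}.
$$
Here $V_i(f)=\|f\|^2-\|P_{-i}f\|^2=\tfrac12\mathbb E(Y-Y^{(i)})^2$, and $Y^{(i)}$ is the output after $X_i$ has been replaced by an independent copy $X_i'$.

The $i$th *scatterplot* of $f$ is the joint law of $(X_i,Y)$. Two models are *twins* if all their $k$ scatterplots coincide. Under simple random sampling, a statistic computed from one scatterplot has the same distribution for twins at every sample size.

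Twins have the same variance and the same first-order indices. The rest of the variance decomposition is described by
$$
\mathbf S(f)=(S_u^{\rm cl})_{u\in\mathcal U},\qquad \mathcal U=\{u:2\le|u|\le k-1\},\qquad |\mathcal U|=2^k-k-2 .
$$
For $k=2$ nothing is left, since $T_1=1-S^{\rm cl}_{\{2\}}$. We therefore assume $k\ge3$. Each $1-T_i$ is then a coordinate of $\mathbf S$.

### 2.2 Additive level sets

We say that $f$ has *additive level sets* if, for almost every $y$, there are integrable functions $h_1,\dots,h_k$ such that
$$
\sum_jh_j(x_j)>0\ \text{ a.e. on }\{f>y\},\qquad \sum_jh_j(x_j)<0\ \text{ a.e. on }\{f\le y\}.
$$
The $h_j$ may depend on $y$, so $f$ itself may have strong interactions.

**Proposition 1 (uniqueness).** *A model with additive level sets has no twin other than itself, up to null sets.*

This is the argument of Chow and of Fishburn et al., applied at every level.

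For smooth models additivity can be tested by differentiation. Write $f_j$ and $f_{jl}$ for partial derivatives. Where no $f_j$ vanishes, define
$$
b_{jl}=\frac{f_{jl}}{f_jf_l},\qquad \nabla_{jm}=\partial_j-\frac{f_j}{f_m}\partial_m,\qquad \kappa_{jlm}=f_j\,(b_{jj}-b_{jl}-b_{jm}+b_{lm}).
$$
The operator $\nabla_{jm}$ differentiates in $x_j$ while $x_m$ moves to keep the output constant. *Condition* (W) consists of the equations
$$
b_{jl}+b_{mp}=b_{jm}+b_{lp},\tag{W1}
$$
$$
\nabla_{lm}\kappa_{jlm}=0,\tag{W2}
$$
for all choices of distinct indices. For $k=3$, (W1) is void and (W2) is the classical condition that the three families of coordinate curves on a level surface form a hexagonal web (Blaschke and Bol, 1938).

### 2.3 What the scatterplots determine

Call $f$ *regular* if it is $C^\infty$ on the closed cube and no $f_j$ vanishes there. We measure the distance between the scatterplots of two models by
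$$
D(f,g)=\max_j\sup_{t,y}\big|\Pr[X_j>t,\ f(X)>y]-\Pr[X_j>t,\ g(X)>y]\big|.
$$

**Theorem 1 (all or nothing).** *Let $k\ge3$ and let $f$ be regular. The following are equivalent.*

*(a) Condition (W) holds throughout the cube.*

*(b) $f$ has additive level sets.*

*(c) $f$ has no twin other than itself, up to null sets.*

*(d) For at least one $i$, all regular twins of $f$ have the same $T_i$.*

*If they hold, there is a constant $C_f$ such that every model $g$ satisfies*
$$
\|f-g\|^2\le C_f\,D(f,g).\tag{1}
$$
*If they fail, then for every $C^\infty$ neighbourhood of $f$ the vectors $\mathbf S(g)$ of the regular twins $g$ in that neighbourhood cover a non-empty open subset of $\mathbb R^{2^k-k-2}$.*

The last statement follows from a local result that needs neither monotonicity nor global smoothness.

**Theorem 2 (smooth twins).** *Let $k\ge3$. Suppose that a model $f$ is $C^\infty$ near an interior point $x^0$, that no $f_j(x^0)$ vanishes, and that (W) fails at $x^0$. Let $\mathcal O$ be any neighbourhood of $x^0$. Consider the twins $g$ for which $g-f$ is smooth, is supported in $\mathcal O$ and lies in a prescribed $C^\infty$ neighbourhood of zero. Their vectors $\mathbf S(g)$ cover a non-empty open subset of $\mathbb R^{2^k-k-2}$.*

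In this case the scatterplots impose no equation on the interaction indices $S_u$, $|u|\ge2$, except that their sum is $1-\sum_jS_j$. They determine no total-order index, no difference $T_i-T_j$ with $i\ne j$, no Shapley effect and no single interaction index.

The hypothesis of Theorem 2 is generic. At a fixed point it is implied by the non-vanishing of a non-zero polynomial in the derivatives of order at most three (see §3.1 for an example). It therefore holds on an open dense set of smooth functions.

Inequality (1) has a finite-sample consequence. With probability at least $1-\alpha$, the empirical scatterplots of $N$ independent runs are within $C\sqrt{\log(2k/\alpha)/N}$ of the true ones, for an absolute constant $C$ (Kiefer, 1961). When (W) holds, every model that matches them within this tolerance is within $O(N^{-1/4})$ of $f$, and so are all its Sobol' indices.

### 2.4 Arbitrary models and higher projections

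The *projections of order $r$* are the laws of $(X_u,Y)$ with $|u|=r$. Thus $r=1$ gives the scatterplots and $r=2$ the trivariate projections. Define
$$
d_r(f,g)=\max_{|u|=r}\int_0^1\big\|P_u(\mathbf 1[f>y]-\mathbf 1[g>y])\big\|_1\,\mathrm dy .
$$
This is a mean Wasserstein distance between conditional laws of the output. The closed indices of order at most $r$ are continuous with respect to it.

For $\eta>0$ let $\mathcal N$ be the set of models $g$ with $d_r(f,g)<\eta$, and put
$$
R(\eta)=\sup_{g\in\mathcal N}\|f-g\|_1,\qquad R_i(\eta)=\sup_{g,g'\in\mathcal N}|V_i(g)-V_i(g')| .
$$

**Theorem 3 (equivalence of uncertainties).** *Let $r\ge1$ and $k\ge r+2$. For every model $f$, every $i$ and every $\eta>0$,*
$$
\tfrac14R(\eta)^2\le R_i(\eta)\le4R(\eta).
$$

Hence projections of any order $r\le k-2$ recover one total effect stably if and only if they recover the entire model stably. The competing models in this theorem oscillate rapidly and match the projections only approximately. Theorem 2 shows that for $r=1$ the obstruction persists among smooth, exact twins.

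### 2.5 Total effects that can be read from a scatterplot

The quantity $V_i$ averages a squared difference of outputs. More generally, let $c$ be a bounded, measurable, symmetric function with $c(y,y)=0$, and put $\tau_i^c=\mathbb E\,c(Y,Y^{(i)})$.

When $Y$ has a continuous distribution function $F$, the total Cramér–von Mises index (Gamboa et al., 2018) is
$$
T_i^{\rm CvM}=6\int\mathbb E\operatorname{Var}(\mathbf 1[Y\le y]\mid X_{-i})\,\mathrm dF(y)=3\,\mathbb E|F(Y)-F(Y^{(i)})| .
$$
Let $C_i$ be the copula of $(X_i,Y)$ and $\Pi$ the independence copula.

**Theorem 4 (readable total effects).**

*(a) Let $r\ge1$ and $k\ge2r+3$. On the class of non-decreasing models, $\tau_i^c$ is a function of the projections of order $r$ if and only if*
$$
c(y,y')=\gamma(\max\{y,y'\})-\gamma(\min\{y,y'\})
$$
*for some function $\gamma$. In that case $\tau_i^c=4\operatorname{Cov}(X_i,\gamma(Y))$.*

*(b) For every model with continuous $F$,*
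$$
12\iint|C_i-\Pi|\le T_i^{\rm CvM}.
$$
*If $f$ is non-decreasing in $x_i$, or non-increasing in $x_i$, both sides equal the absolute value of Spearman's correlation between $X_i$ and $Y$.*

The left-hand side in (b) is the measure of Schweizer and Wolff (1981), twelve times the $L_1$ star discrepancy of the population rank plot. The identities in Theorem 4 are continuous forms of a standard fact: the influences of a monotone Boolean function are its linear Fourier coefficients (O'Donnell, 2014). Part (a) shows that no other cost behaves in this way, whatever the fixed order of the projections.

## 3. Results

### 3.1 Test functions

Table 1 applies the theory to four benchmarks used by Lo Piano et al. (2026) and to three polynomials.

| Model | Reason | Scatterplots determine |
|---|---|---|
| Sobol' $G$, Bratley–Fox | $\log f$ is additive | the model |
| $x_1+x_2+x_3+x_1x_2$ | $\log(1+x_1)+\log(1+x_2)=\log(1+y-x_3)$ on $\{f=y\}$ | the model |
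| $x_1+x_2+x_3+x_1^2x_2$ | $\nabla_{12}\kappa_{312}=2$ at the origin | no $T_i$ |
| $x_1+x_2+x_3+x_4+x_1x_2$ | $b_{12}\ne0=b_{34}=b_{13}=b_{24}$ | no $T_i$ |
| Bratley et al., $k\ge4$ | (W1) fails | no $T_i$ |
| Ishigami | (W) holds where defined, but $f$ is not regular | not decided here |

*Table 1. Consequences of Proposition 1 and Theorems 1 and 2.*

For the Bratley et al. function $f=\sum_i(-1)^i\prod_{j\le i}x_j$, the derivative $f_j$ has sign $(-1)^j$ in the open cube, and $b_{jl}=1/(x_jf_j)$ for $j<l$. The equation $b_{12}+b_{34}=b_{13}+b_{24}$ would require $x_2f_2=x_3f_3$, which is impossible.

### 3.2 Ranking

Theorem 2 does not say how large the ambiguity is. Even among monotone models it can reverse a ranking by any factor. For $0<\varepsilon\le1$ let
$$
f(x)=\max\big\{x_3^{1/(1+\varepsilon x_2)},\ x_4^{1/(\varepsilon x_1)}\big\}.
$$
Then $\Pr[Y\le y\mid X_1,X_2]=y^{1+\varepsilon X_1+\varepsilon X_2}$ is symmetric in $X_1$ and $X_2$. Exchanging these two inputs therefore gives a twin.

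The model is $\varepsilon$-Lipschitz in $x_2$, so $V_2\le\varepsilon^2$. On the event
$$
X_1\ge\tfrac34,\qquad X_1'\le\tfrac14,\qquad X_3\le\tfrac1{16},\qquad e^{-\varepsilon/2}\le X_4\le e^{-3\varepsilon/8},
$$
whose probability is of order $\varepsilon$, we have $Y>\tfrac12$ and $Y^{(1)}\le\tfrac14$. Hence $T_1/T_2$ is at least a constant times $1/\varepsilon$, while in the twin the ratio is inverted.

### 3.3 Screening

Let $f$ be regular, and add an input $x_{k+1}$ on which it does not depend. Can the $k+1$ scatterplots certify that this input may be fixed?

If (W) holds, they can. Proposition 1 applies in $k+1$ inputs, so every model with these scatterplots has $T_{k+1}=0$.

If (W) fails, they cannot. Section A.4 gives a smooth family of twins $g_\tau$ with $g_0=f$ and non-zero derivative at $\tau=0$. For small $\tau\ne0$, the smooth model $g_{\tau x_{k+1}}(x)$ has the same $k+1$ scatterplots and has $T_{k+1}>0$. Invisible inputs thus occur arbitrarily close to every regular model that violates (W).

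## 4. Discussion and conclusions

Scatterplots have no intermediate level of information about the Sobol' indices of a regular model. If they determine one total-order index they determine the model, and otherwise they leave every higher-order closed index free to vary.

Three consequences matter for practice. First, no scatterplot statistic, however refined, is consistent for $T_i$ on all smooth monotone models. Second, benchmarks need care. Product functions and single-index models with an increasing link have additive level sets, so they belong to the exceptional class in which the scatterplots contain everything. Third, discrepancy does measure a total effect, though a different one from $T_i$. For a monotone input, the $L_1$ discrepancy of the rank plot gives the total Cramér–von Mises index exactly, with interactions of every order included.

The results have limits. They concern the laws of the scatterplots, and do not restrict methods such as polynomial chaos expansions that use complete rows of the data matrix. Theorem 2 does not quantify the size of the open set. Non-regular models that satisfy (W) locally, such as the Ishigami function, may require a global analysis. Finally, the analogue of (W) for trivariate projections remains to be found.

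## Supplementary Material A. Proofs

Reflecting an input preserves (W), the twin relation and the Sobol' indices. In A.1–A.5 we therefore take all $f_j$ positive wherever they are assumed not to vanish.

### A.1 Level sets and condition (W)

Let $B$ be a closed box with interior $B^\circ$, on which $f$ is smooth with all $f_j>0$. Suppose that $\Sigma=\{x\in B^\circ:f(x)=y\}$ is non-empty. A *leaf* is a non-empty set $\Sigma\cap\{x_j=t\}$.

**Lemma A.1.** *Every point of $B^\circ$ is comparable, in the coordinatewise order, with a point of $\Sigma$. The set $\Sigma$ and all its leaves are connected.*

*Proof.* For $x\in B^\circ$, follow the broken line from the lowest corner of $B$ through $x$ to the highest corner. Along it $f$ increases strictly from below $y$ to above $y$. The line meets $\Sigma$ once, at a point that is comparable with $x$ and depends continuously on $x$. This is a retraction of $B^\circ$ onto $\Sigma$. The same argument applies within a slice $x_j=t$. ∎

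The projection of $\Sigma$ on each axis is thus an open interval. The next lemma is a form of the classical criterion from web geometry, which we prove for completeness.

**Lemma A.2.** *Condition (W) holds on $\Sigma$ if and only if there are smooth functions $h_j$ on these intervals, not all constant, with $\sum_jh_j(x_j)=0$ on $\Sigma$. In that case, for any $z\in\Sigma$, they can be chosen with $h_j'>0$, $h_j'(z_j)=f_j(z)$ and $(\log h_j')'=\kappa_{jlm}$ on $\Sigma$.*

*Proof.* For distinct indices, direct differentiation gives
$$
\nabla_{jm}\log\frac{f_j}{f_l}=\kappa_{jlm},\qquad \nabla_{pm}\log\frac{f_j}{f_l}=f_p\,(b_{jp}+b_{lm}-b_{jm}-b_{lp}).\tag{2}
$$

Suppose that the $h_j$ exist. Then $h_j'(x_j)=\lambda f_j$ on $\Sigma$ for a smooth function $\lambda$. If $\lambda(z)=0$, then $h_3'(z_3)=0$, so $\lambda$ vanishes on the leaf $x_3=z_3$. On this leaf $x_1$ takes all values near $z_1$. Hence $h_1'$ vanishes near $z_1$, and $\lambda$ vanishes near $z$.

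The zero set of $\lambda$ is therefore open and closed. It is not all of $\Sigma$, so it is empty, and
$$
\log|h_j'|-\log|h_l'|=\log(f_j/f_l)\quad\text{on }\Sigma .
$$
Applying $\nabla_{pm}$ gives (W1). Applying $\nabla_{jm}$ shows that $\kappa_{jlm}$ depends on $x_j$ alone on $\Sigma$, which gives (W2).

Conversely, assume (W). By (W1), $\kappa_{jlm}$ does not depend on $l$ and $m$. By (W2) it is constant on each leaf $x_j=t$, since the leaf is connected and the fields $\nabla_{lm}$ with $l,m\ne j$ span its tangent space. Thus $\kappa_{jlm}=\beta_j'(x_j)$ on $\Sigma$ for a smooth $\beta_j$, which we normalise by $\beta_j(z_j)=\log f_j(z)$.

Fix $j\neq l$ and $m\notin\{j,l\}$. By (2) and (W1), the function $\beta_j-\beta_l-\log(f_j/f_l)$ is annihilated by all $\nabla_{pm}$ with $p\ne m$. These fields span the tangent space of $\Sigma$, so the function is identically zero. Hence $e^{\beta_j}/f_j$ does not depend on $j$ on $\Sigma$.

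Take $h_j'=e^{\beta_j}$ and $h_j(z_j)=0$. Then $\sum_jh_j'\,\mathrm dx_j$ is a multiple of $\mathrm df$ at each point of $\Sigma$, so $\sum_jh_j=0$ there. ∎

### A.2 Uniqueness and stability

*Proof of Proposition 1.* Let $g$ be a twin. For a level $y$ put $H=\sum_jh_j(x_j)$ and $\Delta=\mathbf 1[f>y]-\mathbf 1[g>y]$. Each $\mathbb E[h_j(X_j)\Delta]$ vanishes, and $H\Delta=|H||\Delta|$ with $H\ne0$ almost everywhere. So $\Delta=0$ almost everywhere for almost every $y$, and $f=g$ almost everywhere. ∎

*Proof that (a) implies (b) and (1) in Theorem 1.* Let $\mu\le f_j\le M$ with $\mu>0$, and $|\kappa_{jlm}|\le K$, on the cube. Let $y_-$ and $y_+$ be the extreme values of $f$. Levels outside $[y_-,y_+]$ are trivially additive, so fix $y\in(y_-,y_+)$.

Lemma A.2 gives functions with $\mu e^{-K}\le h_j'\le Me^K$. Extend them linearly to $[0,1]$, which preserves these bounds, and put $H=\sum_jh_j$. Each interior point $x$ is comparable with a point $z$ at which $f(z)=y$ and $H(z)=0$. Hence $H(x)$ has the sign of $f(x)-y$, which proves (b). Moreover
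$$
\frac{\mu e^{-K}}{M}\,|f-y|\le|H|\le kMe^K .
$$

Let $g$ be any model, with $\Delta$ as above and $D=D(f,g)$. Then
$$
\frac{\mu e^{-K}}M\,\mathbb E\big[|f-y||\Delta|\big]\le\mathbb E[H\Delta]
=H(0)\,\mathbb E\Delta+\sum_j\int_0^1h_j'(t)\,\mathbb E\big[\mathbf 1[X_j>t]\Delta\big]\,\mathrm dt\le2kMe^KD .
$$
Let $\bar g$ be $g$ truncated to $[y_-,y_+]$. The integral of $|f-y||\Delta|$ over $y\in(y_-,y_+)$ is $\frac12(f-\bar g)^2$. Also $\Pr[g\ne\bar g]\le2D$. This gives (1) with $C_f=2+4kM^2e^{2K}/\mu$. ∎

### A.3 Exact deformation of the level sets

Assume the hypotheses of Theorem 2 and put $y_0=f(x^0)$. Let $B=\prod_jI_j$, where $I_j$ is the closed interval with centre $x_j^0$ and half-length $\rho/f_j(x^0)$. Take $\rho$ so small that $B\subset\mathcal O\cap(0,1)^k$ and that $f$ is smooth, with all $f_j>0$, near $B$.

On any slice $x_j=t\in I_j$, the value of $f$ at the lowest corner is at most $y_0-(k-2)\rho+O(\rho^2)$. At the highest corner it is at least $y_0+(k-2)\rho-O(\rho^2)$. For small $\rho$, every such slice therefore meets $\{f=y_0\}$ at a point whose other coordinates are interior.

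**Lemma A.3.** *Let $G$ and $\psi$ be smooth functions of $x\in B$ and of finitely many parameters. Suppose that $\partial_m(G+s\psi)>0$ for $0\le s\le1$, and that $\psi=0$ when $x_m$ is in a fixed neighbourhood of $\partial I_m$. Then*
$$
\int_{I_m}\big(\mathbf 1[G+\psi>0]-\mathbf 1[G>0]\big)\,\mathrm dx_m=\int_0^1\frac{\psi}{\partial_m(G+s\psi)}\bigg|_{G+s\psi=0}\mathrm ds,
$$
*where the integrand is zero if there is no root in $x_m$. This is a smooth function of the remaining variables.*

*Proof.* Differentiate the length of $\{x_m:G+s\psi>0\}$ with respect to $s$. Where the root is interior, the integrand is smooth by the implicit function theorem. Where the root is near an endpoint or absent, the integrand vanishes locally and the length does not depend on $s$. ∎

Let $\sigma_y$ be surface measure on $\{f=y\}\cap B$ divided by $|\nabla f|$. For a function $\psi$ on $B$, let $(L_y\psi)_l$ be the density of the image of $\psi\,\sigma_y$ under $x\mapsto x_l$. For any $m\ne l$,
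$$
(L_y\psi)_l(t)=\int_{\{f=y,\ x_l=t\}\cap B}\frac{\psi}{f_m}\,\mathrm dx_{-\{l,m\}} .\tag{3}
$$

**Lemma A.4.** *There are an open interval $J\ni y_0$ contained in $f(B)$, a constant $C$, and linear maps $R_y$ from $C_c^\infty(B^\circ)$ to $C(B)$ with*
$$
\|R_yw\|_\infty\le C\|L_yw\|_\infty\qquad(y\in J),
$$
*that have the following property. For each finite-dimensional space $\mathcal W\subset C_c^\infty(B^\circ)$ there is a smooth function $q(x,y,w)$, defined for $x\in B$, $y\in J$ and small $w\in\mathcal W$, such that:*

*(i) $q=0$ when $w=0$, and when $x$ is in a fixed neighbourhood of $\partial B$;*

*(ii) the subsets $\{f+q(\cdot,y,w)>y\}$ and $\{f>y\}$ of $B$ have the same volume in every slice $x_l=t$;*

*(iii) the derivative of $q(\cdot,y,\cdot)$ at $0$ in the direction $w$ is $w+R_yw$.*

*Proof.* **Step 1: cut-off functions.** We construct smooth functions $\chi_1,\dots,\chi_k\ge0$ with pairwise disjoint supports and two further properties:

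- $\chi_j$ vanishes near the faces $x_l\in\partial I_l$ for every $l\ne j$;
- for every $t\in I_j$, $\chi_j$ is positive at some point of $\{f=y_0,\ x_j=t\}\cap B$.

We first choose, for $j=1,\dots,k$ in turn, a finite family of compact arcs in $\{f=y_0\}$ along which every coordinate is strictly monotone. Given $t\in I_j$, the points of $\{f=y_0,\ x_j=t\}$ whose other coordinates are interior form a non-empty manifold of dimension $k-2\ge1$. Only finitely many of them lie on the arcs of earlier families.

Through any other such point draw a short arc that avoids the earlier families and the faces $x_l\in\partial I_l$, $l\ne j$. It may leave $B$ if $t\in\partial I_j$. By compactness, the $j$th coordinates of finitely many of these arcs cover $I_j$. Finally, let $\chi_j$ be positive on the $j$th family and supported in a small neighbourhood of it.

**Step 2: the equations.** Put $\mathcal B=\prod_jC(I_j)$. Let $\mathcal B_0$ be the closed subspace of tuples whose $k$ integrals are equal. For $w$ in a finite-dimensional subspace of $C_c^\infty(B^\circ)$ and $a\in\mathcal B$, define
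$$
M_l(t)=\int_{\{x_l=t\}\cap B}\Big(\mathbf 1\Big[f+w+\sum_ja_j(x_j)\chi_j>y\Big]-\mathbf 1[f>y]\Big)\,\mathrm dx_{-l}.
$$
By Fubini's theorem, $M(y,w,a)=(M_l)_l$ has components with equal integrals. Since the $\chi_j$ have disjoint supports,
$$
M_l(t)=K_l(t,y,w)+K_{ll}(t,y,w,a_l(t))+\sum_{j\ne l}\int_{I_j}K_{lj}(t,s,y,w,a_j(s))\,\mathrm ds .\tag{4}
$$
Here $K_l$ is $M_l$ at $a=0$. For a scalar $\alpha$, the kernel $K_{lj}(t,s,y,w,\alpha)$ is the integral of
$$
\mathbf 1[f+w+\alpha\chi_j>y]-\mathbf 1[f+w>y]
$$
over $\{x_l=t,\ x_j=s\}\cap B$. The kernel $K_{ll}$ is the corresponding integral, with $j=l$, over $\{x_l=t\}\cap B$.

Because $k\ge3$, there is always an index $m\notin\{l,j\}$. Lemma A.3, applied in $x_m$, shows that all these kernels are smooth for small $w$ and $\alpha$. The kernels $K_l$ and $K_{lj}$ with $j\ne l$ vanish for $t$ near $\partial I_l$.

Formula (4) involves no derivative of $a$. Hence $M$ is a smooth map with values in the Banach space $\mathcal B_0$. It satisfies $M(y,0,0)=0$, and its derivative there is
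$$
(w,a)\mapsto L_y\Big(w+\sum_ja_j\chi_j\Big).\tag{5}
$$

**Step 3: surjectivity.** At $y=y_0$, the restriction of (5) to the variable $a$ is the operator
$$
(\Lambda a)_l=\mu_la_l+\sum_{j\ne l}\int_{I_j}k_{lj}(\cdot,s)\,a_j(s)\,\mathrm ds .
$$
The $k_{lj}$ are smooth, and $\mu_l=(L_{y_0}\chi_l)_l$ is smooth and positive on $I_l$ by Step 1. So $\Lambda$ is an invertible operator plus a compact one. Its kernel is finite-dimensional, and its range is closed and of finite codimension in $\mathcal B$. Consequently
$$
\mathcal Z=\Lambda\mathcal B+L_{y_0}C_c^\infty(B^\circ)
$$
is a closed subspace of $\mathcal B_0$. We claim that $\mathcal Z=\mathcal B_0$.

Let a tuple of signed measures $(\nu_l)$ annihilate $\mathcal Z$. Since it annihilates $\Lambda\mathcal B$, each $\nu_j$ has the smooth density
$$
h_j(s)=-\frac1{\mu_j(s)}\sum_{l\ne j}\int k_{lj}(t,s)\,\nu_l(\mathrm dt).
$$
Since it also annihilates $L_{y_0}w$, we have $\int w\sum_jh_j(x_j)\,\mathrm d\sigma_{y_0}=0$ for every $w\in C_c^\infty(B^\circ)$. Thus $\sum_jh_j=0$ on $\{f=y_0\}\cap B^\circ$.

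This surface projects onto the interior of each $I_j$, and (W) fails at its point $x^0$. By Lemma A.2 the $h_j$ are constants, with sum zero. So $(\nu_l)$ annihilates $\mathcal B_0$, and the claim follows from the Hahn–Banach theorem.

We can therefore choose a finite-dimensional $\mathcal W_0\subset C_c^\infty(B^\circ)$ such that (5), at $y_0$, maps $\mathcal W_0\times\mathcal B$ onto $\mathcal B_0$. Its kernel is finite-dimensional. Let $\mathcal E$ be a closed complement of that kernel.

Choose $J$ so small that, for $y\in\bar J$, the map (5) is an isomorphism from $\mathcal E$ onto $\mathcal B_0$ with uniformly bounded inverse, and all $(L_y\chi_l)_l$ are positive. Define $R_yw=w_0+\sum_ja_j\chi_j$, where $(w_0,a)\in\mathcal E$ is the preimage of $-L_yw$. These choices do not depend on $\mathcal W$, and the stated bound on $R_y$ holds.

**Step 4: solution and regularity.** Apply the implicit function theorem along the compact interval $\bar J$. For small $w\in\mathcal W$ it gives a unique small $(w_0,a)\in\mathcal E$, depending smoothly on $(y,w)$, with
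$$
M(y,w+w_0,a)=0 .
$$
Put $q=w+w_0+\sum_ja_j\chi_j$. Then (ii) and (iii) hold, and $q=0$ when $w=0$.

It remains to check smoothness in $x$ and the support. By (4),
$$
K_{ll}(t,y,w+w_0,a_l(t))=-K_l-\sum_{j\ne l}\int_{I_j}K_{lj}\,\mathrm ds .
$$
The right-hand side is jointly smooth in $(t,y,w)$ and vanishes for $t$ in a fixed neighbourhood of $\partial I_l$. On the left, $K_{ll}$ vanishes at $\alpha=0$ and $\partial_\alpha K_{ll}>0$ for small $w$ and $\alpha$.

The scalar implicit function theorem shows that $a_l$ is jointly smooth in $(t,y,w)$ and vanishes near $\partial I_l$. With Step 1, this proves that $q$ is smooth and satisfies (i). ∎

### A.4 Proof of Theorem 2

**Step 1: from level sets to models.** Choose $\delta>0$ with $[y_0-\delta,y_0+\delta]\subset J$. Let $\eta_1,\eta_2\ge0$ be smooth functions that are positive exactly on $(y_0-\delta,y_0)$ and on $(y_0,y_0+\delta)$, respectively.

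For a finite-dimensional $\mathcal W$, to be chosen later, and small $w_1,w_2\in\mathcal W$, put
$$
U(x,y)=q\big(x,y,\eta_1(y)w_1+\eta_2(y)w_2\big),
$$
extended by zero outside $B\times J$. The map $y\mapsto y-U(x,y)$ is an increasing diffeomorphism that is the identity outside $J$. Define $g(x)=g_{w_1,w_2}(x)$ as the solution $y$ of
$$
y-U(x,y)=f(x).
$$

Then $g$ is a model and $\{g>y\}=\{f+U(\cdot,y)>y\}$ for every $y$. By Lemma A.4(ii), $g$ is a twin of $f$. The difference $g-f$ is supported in $B^\circ$, is jointly smooth in $(x,w_1,w_2)$, and vanishes when $w_1=w_2=0$.

We have $g-f=\int(\mathbf 1[g>y]-\mathbf 1[f>y])\,\mathrm dy$, and at each level at most one of $w_1,w_2$ acts. Therefore
$$
g_{w_1,w_2}=f+\Delta_1(w_1)+\Delta_2(w_2),
$$
where $\Delta_1(w)=g_{w,0}-f$ and $\Delta_2(w)=g_{0,w}-f$. By Lemma A.4(iii), the derivative of $\Delta_s$ at zero in the direction $w$ is
$$
\phi_s[w](x)=\eta_s(f(x))\,\big(w+R_{f(x)}w\big)(x),\qquad s=1,2 .
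$$
This expression is linear in $w$ and does not depend on $\mathcal W$.

**Step 2: a sufficient condition.** Suppose that we can find $w'$ and $(w_v)_{v\in\mathcal U}$ in $C_c^\infty(B^\circ)$ such that
$$
\langle P_uf,\phi_1[w_v]\rangle=0\quad\text{for all }u,v\in\mathcal U,\tag{6}
$$
and such that the matrix
$$
\Gamma_{uv}=\langle P_u\phi_2[w'],\phi_1[w_v]\rangle\tag{7}
$$
is invertible. Let $\mathcal W$ be their span. For fixed $\tau$, consider the map
$$
(\epsilon_v)_{v\in\mathcal U}\mapsto\Big(\big\|P_u\,g_{\sum_v\epsilon_vw_v,\ \tau w'}\big\|^2\Big)_{u\in\mathcal U}.
$$
Its Jacobian matrix at $\epsilon=0$ has entries
$$
2\big\langle P_u(f+\Delta_2(\tau w')),\phi_1[w_v]\big\rangle=2\tau\,\Gamma_{uv}+O(\tau^2).
$$
It is invertible for all small $\tau\ne0$. By the inverse function theorem, the image of every neighbourhood of $\epsilon=0$ contains an open set.

Twins have the same mean and variance, so the same is true of $\mathbf S(g)$. Since $\tau$ and $\epsilon$ can be taken arbitrarily small, this proves the theorem. The family used in §3.3 is $g_\tau=g_{0,\tau w'}$, whose derivative $\phi_2[w']$ is non-zero because $\Gamma$ is invertible.

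**Step 3: oscillating perturbations.** Fix $\chi\in C_c^\infty(B^\circ)$ with $\chi\ge0$ and $\chi(x^0)>0$. For each $v\in\mathcal U$ choose $\xi^v\in\{-1,0,1\}^k$ with support $v$ and with entries of both signs. Put
$$
w_v^\omega(x)=\chi(x)\cos(\omega\,\xi^v\cdot x).
$$
We claim that $\|L_yw_v^\omega\|_\infty=O(1/\omega)$, uniformly in $y\in J$.

Fix $l$, and choose $m,p\ne l$ as follows. If $l\notin v$, take $\xi^v_m=1$ and $\xi^v_p=-1$. If $l\in v$, take $m\notin v$ and $p\in v\setminus\{l\}$, which is possible because $2\le|v|\le k-1$.

In the integral (3), $x_m$ is a function of the other coordinates. The derivative of $\xi^v\cdot x$ with respect to $x_p$ is $\xi_p^v-\xi_m^vf_p/f_m$, which has absolute value at least one in both cases. The amplitude is smooth and compactly supported, so one integration by parts in $x_p$ proves the claim.

Put $\zeta_s=\eta_s(f)\chi$. By the bound on $R_y$, uniformly as $\omega\to\infty$,
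$$
\phi_s[w_v^\omega]=\zeta_s\cos(\omega\,\xi^v\cdot x)+o(1).
$$
If $v\subset u$, the operator $P_u$ maps the leading term to $(P_u\zeta_s)\cos(\omega\,\xi^v\cdot x)$. Otherwise it integrates over an oscillating variable, and the result tends to zero.

Take $w'=\sum_{v\in\mathcal U}w_v^\omega$. The vectors $\xi^v$ are non-zero and have different supports, so the Riemann–Lebesgue lemma gives
$$
\langle P_u\phi_2[w'],\phi_1[w_v^\omega]\rangle\longrightarrow\tfrac12\,\mathbf 1[v\subset u]\,\langle P_u\zeta_2,P_u\zeta_1\rangle .\tag{8}
$$

The last inner product is positive. Indeed, moving a coordinate outside $u$ slightly down or up from $x^0$ makes $\zeta_1$ or $\zeta_2$ positive. So the continuous non-negative functions $P_u\zeta_1$ and $P_u\zeta_2$ are both positive at $x^0$. If $\mathcal U$ is ordered by size, the limit matrix in (8) is triangular with a positive diagonal, and hence invertible.

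**Step 4: exact orthogonality.** Define the linear map $Aw=(\langle P_uf,\phi_1[w]\rangle)_{u\in\mathcal U}$ on $C_c^\infty(B^\circ)$. By the Riemann–Lebesgue lemma, $Aw_v^\omega\to0$. Fix a linear right inverse $A^+$ on the finite-dimensional range of $A$, and put
$$
w_v=w_v^\omega-A^+Aw_v^\omega .
$$
Then (6) holds exactly. The corrections tend to zero in a fixed finite-dimensional space, so $\Gamma$ has the limit (8). It is therefore invertible for large $\omega$, and Step 2 applies. ∎

### A.5 Proof of Theorem 1

Section A.2 shows that (a) implies (b) and (1). Proposition 1 shows that (b) implies (c), and (c) trivially implies (d).

If (a) fails, then by continuity (W) fails at an interior point, and Theorem 2 applies. Twins sufficiently close to $f$ in $C^1$ are regular, which proves the last statement of the theorem. Since each $1-T_i$ is a coordinate of $\mathbf S$, (d) fails too. ∎

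### A.6 Proof of Theorem 3

The formula $V_i=\frac12\mathbb E(Y-Y^{(i)})^2$ gives $|V_i(g)-V_i(f)|\le2\|f-g\|_1$, and hence the upper bound.

For the lower bound take $g\in\mathcal N$, and put $m=(f+g)/2$ and $e=|f-g|/2$. Choose a set $v$ of $r+1$ inputs not containing $i$. Let $s_n(t)=(-1)^{\lfloor2^nt\rfloor}$ and $\sigma_n=\prod_{j\in v}s_n(x_j)$. Define
$$
g_n=m+\sigma_ne,\qquad g_n'=m+s_n(x_i)\,\sigma_ne .
$$
Both are models, since at each point they equal $f$ or $g$.

The $s_n$ are orthonormal. By Bessel's inequality in $x_j$ and dominated convergence, $P_{-j}(s_n(x_j)\varphi)\to0$ in $L^2$ for every bounded $\varphi$. We have
$$
\mathbf 1[g_n>y]=\tfrac12\big(\mathbf 1[f>y]+\mathbf 1[g>y]\big)+\tfrac12\sigma_n\big|\mathbf 1[f>y]-\mathbf 1[g>y]\big| .
$$
Every $u$ of size $r$ omits an element of $v$, so $P_u$ of the last term tends to zero. Thus $d_r(f,g_n)\to\frac12d_r(f,g)$, and the same holds for $g_n'$. Both models lie in $\mathcal N$ for large $n$.

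The squared norms $\|g_n\|^2$ and $\|g_n'\|^2$ have the same limit. Moreover $P_{-i}g_n=P_{-i}m+\sigma_nP_{-i}e$, whereas $P_{-i}g_n'\to P_{-i}m$. Therefore
$$
V_i(g_n')-V_i(g_n)\longrightarrow\|P_{-i}e\|^2\ge(\mathbb Ee)^2=\tfrac14\|f-g\|_1^2 .
$$
Taking the supremum over $g$ completes the proof. ∎

### A.7 Proof of Theorem 4

(a) Suppose that $c$ has the stated form and that $f$ is non-decreasing in $x_i$. Then
$$
c(Y,Y^{(i)})=\big(\gamma(Y)-\gamma(Y^{(i)})\big)\operatorname{sgn}(X_i-X_i').
$$
By symmetry its mean is $2\,\mathbb E[\gamma(Y)(2X_i-1)]=4\operatorname{Cov}(X_i,\gamma(Y))$.

For the converse take $i=1$ and any $y_0\le y_1\le y_2$ in $[0,1]$. Put $z_j=\mathbf 1[x_j>1/2]$ and group $z_2,\dots,z_{2r+3}$ into $r+1$ pairs. Let $E$ be the event that every pair is $01$ or $10$. On $E$, call a point even or odd according to the number of pairs equal to $10$.

Define two models $f$ and $g$. Outside $E$, both equal $y_2$ if $z_2+\dots+z_{2r+3}>r+1$, and $y_0$ otherwise. On $E$ their values are:

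| | even, $z_1=0$ | even, $z_1=1$ | odd, $z_1=0$ | odd, $z_1=1$ |
|---|---|---|---|---|
| $f$ | $y_0$ | $y_1$ | $y_1$ | $y_2$ |
| $g$ | $y_0$ | $y_2$ | $y_1$ | $y_1$ |

Both models are non-decreasing, because the sum of the paired bits is $r+1$ on $E$. Any $r$ inputs leave at least one pair untouched. Given these inputs, $X_1$ and the event $E$, the parity is therefore uniform. The table then shows that $f$ and $g$ have the same projections of order $r$. On the other hand,
$$
\tau_1^c(f)-\tau_1^c(g)=\tfrac14\Pr[E]\,\big(c(y_0,y_1)+c(y_1,y_2)-c(y_0,y_2)\big).
$$
If this always vanishes, taking $y_0=0$ shows that $c$ has the stated form with $\gamma(y)=c(0,y)$.

(b) Fix $s\in(0,1)$ and $x_{-i}$. Let $A=\{x_i:F(f(x))\le s\}$, let $p$ be its length, and put $G(t)=|A\cap[0,t]|-tp$. Averaging $G(t)$ over $x_{-i}$ gives $C_i(t,s)-ts$.

The function $G$ vanishes at $0$ and $1$, and its slope lies in $[-p,1-p]$. On a component of $\{G\ne0\}$ of length $\ell$, the graph of $|G|$ lies under a triangle of area $p(1-p)\ell^2/2$. Hence $\int|G|\le p(1-p)/2$, and
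$$
\iint|C_i-\Pi|\le\tfrac12\int_0^1\mathbb E[p(1-p)]\,\mathrm ds=\tfrac1{12}T_i^{\rm CvM}.
$$
If $f$ is non-decreasing in $x_i$, every $A$ is an initial interval. If it is non-increasing, every $A$ is a final interval. In either case $|G|$ is the full triangle and $G$ always has the same sign, so equality holds. Spearman's correlation is $12\iint(C_i-\Pi)$, which gives the last assertion. ∎
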